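\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{{\R^{d_x}}}
\newcommand{\sY}{{\R^{d_y}}}
\newcommand{\SL}{\mathcal S^{Lip}_M}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\title{\bf Convex--Concave Interpolation by a Single Supremum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Krivchenko, Gasnikov and Kovalev characterized the values and partial subgradients that can be interpolated by a Lipschitz convex--concave function. We give a simpler proof of their theorem. Our interpolant is a single supremum of McShane type over the convex hull of the data. It inherits the Lipschitz bound term by term, and one line of averaging shows that it fits the data. For a finite Lipschitz constant, the argument allows infinitely many data points and produces the smallest interpolant.
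\end{abstract}

\section{Introduction}

Let $f\colon \sX\times\sY\to\R$ be convex in $x$ and concave in $y$. The associated saddle-point problem is
\begin{equation}\label{eq:spp}
\min_{x\in\sX}\ \max_{y\in\sY}\ f(x,y).
\end{equation}
A first-order method for \eqref{eq:spp} sees only the values and partial subgradients of $f$ at the points it queries. The performance estimation approach \cite{drori,taylor} finds the worst case of a method by optimizing over such data. For the answer to be exact, one has to know which data come from a function of the given class.

For nonsmooth convex--concave functions, this question was settled by Krivchenko, Gasnikov and Kovalev \cite[Theorem~3.2]{kgk}. They also treat several structured smooth classes, by reduction to the interpolation theorems of \cite{taylor,bousselmi}, and in \cite{kgk2} they deduce a strongly convex--strongly concave version from the nonsmooth theorem. Their proof of that theorem, the only one we know of, analyzes an interpolant defined by a nested supremum and minimum.

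In this paper we prove the nonsmooth theorem with an interpolant that has no inner minimum. Its ingredients are classical. Extending a Lipschitz function by a supremum of cones is due to McShane \cite{mcshane}, and Lipschitz extension preserving convexity goes back to Cobza\c{s} and Must\u{a}\c{t}a \cite{cobzas}. The closest formula to ours that we know is the convexified McShane extension in Kratsios \cite[Lemma~5.1]{kratsios}, which interpolates finitely many values of a convex function. Obtaining a saddle function from a hull in one variable is also in the spirit of Krauss's representation of monotone operators \cite{krauss}. Our step is to apply the concave form of the convexified extension in the variable $y$, with the sampled values replaced by tangent \emph{functions} of $x$.

\section{Preliminaries}

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $I$ is a nonempty index set. The definitions are those of \cite{kgk}.

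\begin{definition}
The class $\mathcal S$ consists of all $f\colon\sX\times\sY\to\R$ that are convex in $x$ for each $y$ and concave in $y$ for each $x$. For $0\leqslant M<\infty$, the class $\SL$ consists of those $f\in\mathcal S$ that are $M$-Lipschitz, meaning that
\[
|f(x,y)-f(x',y')|\leqslant M\bigl(\|x-x'\|+\|y-y'\|\bigr)\qquad\forall x,x',y,y'.
\]
For $M=\infty$ we set $\SL=\mathcal S$.
\end{definition}

\begin{definition}
Let $A_I=\{(x_i,y_i,g^x_i,g^y_i,f_i)\}_{i\in I}$, where $x_i,g_i^x\in\sX$, $y_i,g_i^y\in\sY$ and $f_i\in\R$. A function $f$ \emph{interpolates} $A_I$ if, for every $i\in I$, we have $f(x_i,y_i)=f_i$, the vector $g_i^x$ is a subgradient of $f(\cdot,y_i)$ at $x_i$, and $g_i^y$ is a supergradient of $f(x_i,\cdot)$ at $y_i$. If some $f\in\SL$ does so, $A_I$ is \emph{$\SL$-interpolable}.
\end{definition}

We use two elementary facts about suprema of nonempty families.
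\begin{itemize}
\item[(a)] A supremum of convex functions is convex. A supremum of $M$-Lipschitz functions ($M<\infty$) that is finite at one point is finite everywhere and $M$-Lipschitz. Both claims follow by taking suprema in the defining inequalities.
\item[(b)] If $C$ is convex and $\varphi$ is jointly concave on $C\times\sY$, then $\psi(y)=\sup_{c\in C}\varphi(c,y)$ is concave. Indeed, for $0<t<1$, joint concavity gives $t\varphi(c,y)+(1-t)\varphi(c',y')\leqslant\psi(ty+(1-t)y')$, and we take the supremum over $c,c'\in C$.
\end{itemize}

\section{Interpolation conditions}

\subsection{Convex--concave functions}

\begin{theorem}[Krivchenko, Gasnikov and Kovalev]\label{thm:main}
Let $0\leqslant M\leqslant\infty$, with $I$ finite if $M=\infty$. Then $A_I$ is $\SL$-interpolable if and only if
\begin{align}
&f_i\geqslant f_j+\langle g^x_j,x_i-x_j\rangle+\langle g^y_i,y_i-y_j\rangle &&\forall i,j\in I,\label{eq:pair}\\
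&\|g^x_i\|\leqslant M,\qquad \|g^y_i\|\leqslant M &&\forall i\in I.\label{eq:norm}
\end{align}
\end{theorem}

\begin{proof}
Introduce the affine functions
\[
a_i(x)=f_i+\langle g^x_i,x-x_i\rangle,\qquad b_i(y)=f_i+\langle g^y_i,y-y_i\rangle .
\]
Condition \eqref{eq:pair} says that $a_j(x_i)\leqslant b_i(y_j)$. A function $f$ interpolates $A_I$ if and only if
\begin{equation}\label{eq:fit}
f(x,y_i)\geqslant a_i(x)\quad\text{and}\quad f(x_i,y)\leqslant b_i(y)\qquad\forall i,x,y.
\end{equation}
Indeed, at $(x_i,y_i)$ these inequalities force $f(x_i,y_i)=f_i$, and they are then the definitions of a subgradient and a supergradient.

\medskip
\emph{Necessity.} By \eqref{eq:fit}, $a_j(x_i)\leqslant f(x_i,y_j)\leqslant b_i(y_j)$, which is \eqref{eq:pair}. For $M<\infty$, condition \eqref{eq:norm} follows from
\[
\|g_i^x\|^2\leqslant f(x_i+g_i^x,y_i)-f_i\leqslant M\|g_i^x\|,\qquad
\|g_i^y\|^2\leqslant f_i-f(x_i,y_i-g_i^y)\leqslant M\|g_i^y\|.
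\]

\emph{Sufficiency.} If $M=\infty$, replace it by the largest of the finitely many norms in \eqref{eq:norm}. Thus $M<\infty$, and all $a_i$ and $b_i$ are $M$-Lipschitz. Let $C$ be the set of finite convex combinations $(a,w)=\sum_j\lambda_j(a_j,y_j)$. Here $a$ is an $M$-Lipschitz affine function on $\sX$ and $w$ is a point of $\sY$. Define
\begin{equation}\label{eq:f}
\boxed{\ f(x,y)=\sup_{(a,w)\in C}\bigl[\,a(x)-M\|y-w\|\,\bigr].\ }
\end{equation}
The choice $(a,w)=(a_i,y_i)$ gives the first inequality in \eqref{eq:fit}. The second holds because every $(a,w)\in C$ satisfies
\begin{equation}\label{eq:avg}
a(x_i)=\sum_j\lambda_ja_j(x_i)\leqslant\sum_j\lambda_jb_i(y_j)=b_i(w)\leqslant b_i(y)+M\|y-w\|.
\end{equation}
In particular, $f(x_i,y_i)$ is finite. Each bracket in \eqref{eq:f} is convex in $x$ and $M$-Lipschitz in $(x,y)$, so by (a) the function $f$ is finite and has both properties. For fixed $x$, the value $a(x)$ is linear in $a$, so the bracket is jointly concave in $(a,w,y)$. By (b), $f$ is concave in $y$.
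\end{proof}

The proof in \cite{kgk} is written for finite $I$, where Theorem~\ref{thm:main} covers every $M$. In the one case we exclude, $I$ infinite and $M=\infty$, the equivalence is false. For $d_x=d_y=1$, the data $x_i=y_i=g_i^y=f_i=0$, $g_i^x=i$ ($i\in\mathbb N$) satisfy \eqref{eq:pair}, but an interpolant would have $f(1,0)\geqslant i$ for all $i$.

\subsection{Extremal interpolants}

The proof of the theorem is complete. The next statement explains where \eqref{eq:f} comes from: it is the lower bound that concavity and the Lipschitz condition impose on every interpolant.

\begin{corollary}\label{cor:extremal}
Let $M<\infty$ and assume \eqref{eq:pair} and \eqref{eq:norm}. Then \eqref{eq:f} is the pointwise smallest interpolant of $A_I$ in $\SL$. The largest is
\[
\overline f(x,y)=\inf_{(u,b)\in D}\bigl[\,b(y)+M\|x-u\|\,\bigr],\qquad D=\conv\{(x_i,b_i):i\in I\}.
\]
\end{corollary}

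\begin{proof}
If $h\in\SL$ interpolates $A_I$ and $(a,w)=\sum_j\lambda_j(a_j,y_j)\in C$, then
\[
a(x)\leqslant\sum_j\lambda_jh(x,y_j)\leqslant h(x,w)\leqslant h(x,y)+M\|y-w\|.
\]
Hence $f\leqslant h$. For the second claim, apply the first to the data $(y_i,x_i,-g_i^y,-g_i^x,-f_i)$. Their interpolants are exactly the functions $(y,x)\mapsto-h(x,y)$ with $h$ an interpolant of $A_I$.
\end{proof}

Finite data from a convex function can be interpolated by a maximum of finitely many affine functions. One might hope for a similar formula here, but two data points already rule it out.

\begin{example}
Let $d_x=d_y=M=1$, and take the data $(0,0,0,0,0)$ and $(1,1,1,1,1)$, which satisfy \eqref{eq:pair} and \eqref{eq:norm}. Then
\[
f(x,y)=\max_{0\leqslant t\leqslant1}\bigl[tx-|y-t|\bigr],\qquad
\overline f(x,y)=\min_{0\leqslant s\leqslant1}\bigl[sy+|x-s|\bigr].
\]
On $[0,1]^2$, the choices $t=y$ and $s=x$ give $xy\leqslant f\leqslant\overline f\leqslant xy$. By Corollary~\ref{cor:extremal}, every interpolant in $\SL$ equals $xy$ on this square. None of them can therefore be built from finitely many affine functions by maxima and minima.
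\end{example}

\subsection{Comparison with the original construction}

For finite $I$, the interpolant of \cite{kgk} is
\[
F(x,y)=\sup_{z\in\mathcal Z}\ \min_{i\in I}\ \bigl[\,b_i(y)+\langle z,x-x_i\rangle\,\bigr],\qquad \mathcal Z=\conv\{g_i^x:i\in I\}.
\]
There $F$ is rewritten in one way to prove convexity and in another to prove concavity, using the same rules for suprema as above. Four estimates verify the values and subgradients. The Lipschitz bound is obtained by expanding a difference of two values into four nested extrema and interchanging two of them.

In \eqref{eq:f}, each term of the supremum is an affine function of $x$ minus a multiple of a distance in $y$. Convexity, concavity and the Lipschitz bound are all read from this one expression. The supergradients $g_i^y$ do not enter the construction, and the only estimate to carry out is \eqref{eq:avg}. As there is no minimum over $I$, infinite data need no further argument.

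The two constructions are related by duality. If $\mathcal Z$ is enlarged to the ball of radius $M$, the minimax theorem turns $F$ into $\overline f$; compare \cite[Lemma~5.2]{kratsios}. Our proof does not use this relation, and the interpolants differ in general. For a single data point with all entries zero, $f=-M\|y\|$, $F=0$ and $\overline f=M\|x\|$.

\section{Conclusion}

The nonsmooth convex--concave interpolation theorem rests on one observation: the inequality $a_j(x_i)\leqslant b_i(y_j)$ is affine in the pair $(a_j,y_j)$, so it persists on the convex hull of these pairs. McShane's formula over that hull then gives an interpolant with the prescribed Lipschitz constant, and in fact the smallest one. This interpolant is generally not differentiable, so the argument does not address interpolation by general smooth convex--concave functions, which \cite{kgk} leaves open.

\end{document}
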